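\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\NSF}{\texttt{NSF}}
\newcommand{\ELF}{\texttt{ELF}}
\newcommand{\WA}{\texttt{WAGER}}
\newcommand{\WD}{\texttt{WAGER-D}}
\newcommand{\E}{\mathbf E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\Pw}{\Pi^{\mathrm w}}
\newcommand{\Pall}{\Pi_{\mathrm{all}}}

\title{Delayed-Impact Fairness Guarantees\\ with the Optimal Rate of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classification algorithm with a high-confidence guarantee on long-term fairness must sometimes decline to return a model. For the \ELF{} algorithm of Weber et al., the probability of declining is claimed to vanish, with no rate. We determine the best possible exponential rate. At any fixed confidence level, one algorithm attains it for all data distributions, with infinitely many models, several constraints and unbounded importance weights. We also determine the trade-off with an exponentially small probability of unfairness. With one constraint, the optimum for an arbitrary model class is governed by the weak closure of the class. As a result, returning a fair model can be easier than certifying any given one. For deterministic classifiers with $m$ labels, we give an algorithm that can need $m$ times less data than every method that tests a candidate on held-out data.
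\end{abstract}

\section{Introduction}

Decisions informed by a classifier can affect people for years, and a classifier that meets static fairness criteria may still leave a group worse off \citep{liu}. \citet{weber} showed how to control this \emph{delayed impact} (DI) from historical data alone. Their algorithm, \ELF, trains a candidate on part of the data, tests it on the rest, and returns either the candidate or ``No Solution Found'' (\NSF). Their main result has two parts. Each DI constraint is violated with probability at most a chosen level (their Theorem~2). If a strictly fair model exists, a fair model is returned with probability tending to one (their Theorem~3).

The second part gives no rate and does not say whether another algorithm would decline less often. The closest later result, due to \citet{wang}, finds the optimal expected time to certify \emph{one fixed policy} on a finite outcome space as the error level tends to zero. \emph{We ask how small the probability of \NSF{} can be when the algorithm must also choose the model.}

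\medskip\noindent\textbf{Job-training example.} An agency uses a classifier to allocate training places and records earnings two years later. A replacement classifier must keep the mean earnings of each protected group above a floor. An answer of \NSF{} sends the agency back to collect another cohort, so its probability is a large part of the cost of the guarantee.

\medskip\noindent\textbf{Contributions.} We introduce an algorithm, \WA, and a variant for deterministic classifiers, \WD.
\textbf{1)}~The fairness guarantee of \WA{} holds jointly over constraints and sample sizes, with no condition on support or on importance weights (Theorem~\ref{thm:fair}).
\textbf{2)}~At a fixed confidence level, its probability of \NSF{} decays with the largest exponent that any algorithm with a fairness guarantee can have, even one designed for the true distribution. For compact or convex model classes, it also attains the optimal trade-off between the exponents of unfairness and of \NSF{} (Theorem~\ref{thm:rate}, our main result).
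\textbf{3)}~It is almost surely consistent, with the best attainable limiting loss (Theorem~\ref{thm:cons}).
\textbf{4)}~With one constraint, we find the optimal trade-off for \emph{every} model class. It can exceed what tests of individual models achieve, and \WD{} attains it for deterministic classifiers (Theorem~\ref{thm:weak}).
We also show that Theorem~3 of \citet{weber} needs a stronger hypothesis than the one formally stated there (Section~\ref{sec:eval}).

\medskip\noindent\textbf{Limitations and future work.} Like \ELF, our algorithms need a known behavior model and stationary data. We assume a known lower bound on impacts, so the Gaussian setting of \ELF's $t$-test variant is not covered. The fairness guarantees hold at every sample size, but the optimality results concern exponents. Lower-order terms depend on the distribution and on the order in which models are listed, and we report no experiments. For exponentially small error levels, our bounds may differ at countably many rates. In that regime, several constraints on a general class that is neither compact nor convex remain open.

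\section{Problem statement}

A person is described by $W=(X,Y,T)$, consisting of features, a label and a sensitive attribute, each in a standard Borel space. Predictions lie in a set $\cA$ of size $m<\infty$. A \emph{classifier} $\pi$ is a Borel map giving probabilities $\pi(x,a)$ to the predictions $a$. The dataset $D_n$ consists of $n$ i.i.d.\ points $Z_d=(W_d,A_d,I_d)$. Here $A_d$ is the prediction of a known behavior model $\beta$, and $I_d$ is the resulting DI. Our first assumption restates Assumptions 1 and 2 of \citet{weber}.

\begin{assumption}\label{a:world}
Predictions depend on $W$ only through $X$. The law of the impact given $W$ and the prediction does not depend on which classifier made the prediction.
\end{assumption}
\begin{assumption}\label{a:low}
Impacts lie in a known Borel set $\cI\subseteq[0,\infty)$ that contains $0$.
\end{assumption}

Any known smallest impact can be shifted to $0$. Without some restriction on the lower tail, no nontrivial guarantee about a mean is possible \citep{bahadur}. Both assumptions are in force throughout.

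A \emph{world} consists of a law for $W$ and an impact law for each pair $(w,a)$. Let $\mathcal Z=\{(w,a,y):\beta(x,a)>0,\ y\in\cI\}$. The data law of a world belongs to
\[
\cP=\{Q\text{ on }\mathcal Z:\ Q(A=a\mid W)=\beta(X,a)\text{ for all }a\}.
\]
Conversely, each $Q\in\cP$ is the data law of a \emph{pessimistic world}, in which predictions that $\beta$ never makes have impact $0$. We write $P$ for the true data law.

There are $k$ DI objectives $g_j(\pi)=\tau_j-\E[I^\pi\mid c_j(W)=1]$, where $I^\pi$ is the impact under $\pi$ and $c_j$ is a Boolean condition. We take $\tau_j>0$ and $c_j\not\equiv0$, since otherwise the constraint is vacuous. A classifier \emph{violates} constraint $j$ if $c_j=1$ has positive probability and $g_j(\pi)>0$. It is \emph{fair} if it violates no constraint. Define its \emph{slack} by
\[
S_j(\pi,Q)=\E_Q\Big[c_j(W)\Big(\frac{\pi(X,A)}{\beta(X,A)}I-\tau_j\Big)\Big].
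\]
Importance sampling omits only the nonnegative impacts of predictions that $\beta$ never makes. Hence, in any world with data law $Q$, violating constraint $j$ implies $S_j(\pi,Q)<0$. In the pessimistic world the two are equivalent. We call $\pi$ \emph{strictly fair under $Q$} if $S_j(\pi,Q)>0$ for all $j$. Under the support assumption of \citet{weber}, and for groups of positive probability, this says that every $g_j(\pi)<0$.

The primary objective is a loss $\ell(\pi)=\E\sum_a\pi(X,a)\Lambda(W,a)$ for a known $\Lambda$ with values in $[0,1]$, such as the misclassification rate.

\subsection{Algorithmic properties of interest}

Fix a nonempty class $\Pi$ of classifiers, called \emph{models}. An algorithm $a$, possibly randomized, returns a model or \NSF. Following \citet{thomas}, we call it \emph{$(\delta_n)$-Seldonian} if, in every world and for every $n$, it returns an unfair model with probability at most $\delta_n$. The separate guarantees of \ELF{} imply this property with the sum of their $k$ levels. We consider sequences with
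\begin{equation}\label{eq:sched}
\sup_n\delta_n<1,\qquad \tfrac1n\log(1/\delta_n)\to r\in[0,\infty).
\end{equation}
A fixed confidence level is the case $r=0$. We compare algorithms by
\[
\underline\Gamma(a)=\liminf_n-\tfrac1n\log P^n(a(D_n)=\NSF),\qquad
\overline\Gamma(a)=\limsup_n-\tfrac1n\log P^n(a(D_n)=\NSF).
\]
Larger is better. Our goal is a Seldonian algorithm whose $\underline\Gamma$ is at least the $\overline\Gamma$ of every competitor.

\section{Methods for enforcing delayed impact}

\subsection{Deriving evidence of fairness}

Fix a countable set $\mathcal H$ of Borel maps from $w$ to probability vectors $q(w,\cdot)$ on $\cA$. We require that it contain $\beta$ and be dense among all such maps in $L^1(\mu)$, for every law $\mu$ of $W$. Rational-valued simple functions on a countable generating algebra, together with $\beta$, will do. A \emph{bet} is a triple $b=(s,t,q)$ with $s,t\in(0,1)$ rational and $q\in\mathcal H$. We number the bets $b=1,2,\dots$ and define
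\begin{equation}\label{eq:bet}
e_{j,b}(\pi,Z)=\big(1-s\,c_j(W)\big)\Big(t+(1-t)\frac{q(W,A)}{\beta(X,A)}\Big)+s\,c_j(W)\frac{\pi(X,A)\,I}{\beta(X,A)\,\tau_j}.
\end{equation}
The second term stakes a fraction $s$ on the impact of $\pi$. The first stakes the remainder on the logged prediction itself, as in \citet{wang}. Since $\E_Q[q(W,A)/\beta(X,A)\mid W]\le1$ for $Q\in\cP$,
\begin{equation}\label{eq:eval}
e_{j,b}\ge(1-s)t>0,\qquad \E_Q\,e_{j,b}(\pi,Z)\le1+\frac{s}{\tau_j}S_j(\pi,Q)\quad(Q\in\cP).
\end{equation}
So a large product of these factors is evidence that $\pi$ satisfies constraint $j$. Writing $\one_a$ for the classifier that always predicts $a$, we also have
\begin{equation}\label{eq:affine}
e_{j,b}(\pi,Z)=\sum_a\pi(X,a)\,e_{j,b}(\one_a,Z).
\end{equation}

\subsection{Measuring the strength of evidence}

For any law $R$ on $\mathcal Z$, not necessarily in $\cP$, and any set $\cC$ of classifiers, let
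\begin{gather*}
K_j(R,\pi)=\inf\{\KL(R\|Q):Q\in\cP,\ S_j(\pi,Q)<0\},\qquad K(R,\pi)=\min_jK_j(R,\pi),\\
K_\cC(R)=\sup_{\pi\in\cC}K(R,\pi),\qquad
\Gamma_\cC(P,r)=\inf\{\KL(R\|P):K_\cC(R)\le r\},
\end{gather*}
with $\inf\emptyset=\infty$. Informally, data that look like $R$ can certify $\pi$ at level $e^{-nK(R,\pi)}$, and $\Gamma_\cC(P,r)$ is the cost of the likeliest fluctuation that leaves no member of $\cC$ certifiable at level $e^{-nr}$. The function $\Gamma_\cC(P,\cdot)$ is nonincreasing. Its left limit $\Gamma_\cC(P,r-)$ therefore equals $\Gamma_\cC(P,r)$ for all but countably many $r>0$.

\subsection{Complete algorithms}

Let $p_i=1/(i(i+1))$, so that $\sum_{i\ge1}p_i=1$. \WA{} (Algorithm~\ref{alg:1}) takes a fixed list of models $\pi_1,\pi_2,\dots\in\Pi$, with repetitions allowed. It does not split the data, and it evaluates \eqref{eq:bet} $O(kn^3)$ times.

\begin{algorithm}[ht]
\caption{\WA}\label{alg:1}
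\textbf{Input}: $D_n$; levels $\delta^{(1)},\dots,\delta^{(k)}$; tolerances $\tau_j$; $\beta$; the list $(\pi_i)$.
\begin{algorithmic}[1]
\STATE For $i\le n$ and $j\le k$, compute $M_n(i,j)=p_i\sum_{b\le n}p_b\prod_{d\le n}e_{j,b}(\pi_i,Z_d)$.
\STATE Let $C_n=\{i\le n: M_n(i,j)\ge1/\delta^{(j)}\text{ for all }j\}$.
\STATE If $C_n$ is empty, return \NSF. Otherwise return a $\pi_i$, $i\in C_n$, of least sample loss.
\end{algorithmic}
\end{algorithm}

\WD{} (Algorithm~\ref{alg:2}) returns a deterministic classifier. It applies when $k=1$, or when the events $\{c_j=1\}$ are disjoint and determined by $X$. Fix nested finite Borel partitions $\cG_1,\cG_2,\dots$ of the feature space that separate points. If $k=1$, assign every cell to constraint $1$. If $k>1$, choose $\cG_1$ so that each group $\{c_j=1\}$ is a union of cells, and assign the cells inside that group to constraint $j$.

Let $\bar\pi_1,\bar\pi_2,\dots$ list all rational-valued classifiers that are constant on the cells of some $\cG_L$. Using repetitions, arrange that $\bar\pi_i$ is constant on the cells of $\cG_i$. This list is dense in the class $\Pall$ of all classifiers, in $L^1$ of any feature law. Let $L_n(x,x')$ be the least $L\ge n$ at which $x$ and $x'$ lie in different cells, with $L_n(x,x)=n$. By \eqref{eq:affine}, the probabilities in line~4 sum to one.

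\begin{algorithm}[ht]
\caption{\WD}\label{alg:2}
\textbf{Input}: $D_n$; level $\delta$; tolerances $\tau_j$; $\beta$.
\begin{algorithmic}[1]
\STATE If $n<3$ or two feature vectors coincide, return \NSF.
\STATE Choose $d_1<d_2$ maximizing $L=L_n(X_{d_1},X_{d_2})$. Let $G=\{1,\dots,n\}\setminus\{d_1,d_2\}$.
\STATE Find $i,b_1,\dots,b_k\le n$ with $p_ip_{b_j}\prod_{d\in G}e_{j,b_j}(\bar\pi_i,Z_d)\ge kn^2/\delta$ for all $j$. If there are none, return \NSF.
\STATE Label the cells of $\cG_L$ independently. A cell assigned to $j$ that contains $X_d$, $d\in G$, gets label $a$ with probability $\bar\pi_i(X_d,a)\,e_{j,b_j}(\one_a,Z_d)/e_{j,b_j}(\bar\pi_i,Z_d)$. Every other cell gets a label drawn from $\bar\pi_i$.
\STATE Return the resulting deterministic classifier.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}

We begin with the fairness guarantee. Taking a single $j$ and a single $n$ in the next theorem gives the conclusion of Theorem~2 of \citet{weber}, without their Assumptions 3--5.

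\begin{theorem}[Fairness guarantee]\label{thm:fair}
In every world and for every nonempty $J\subseteq\{1,\dots,k\}$,
\[
\Pr\big(\text{for some $n$, some $\pi_i$ with $i\in C_n$ violates a constraint in }J\big)\le\max_{j\in J}\delta^{(j)}.
\]
Almost surely, for all large $n$, every $\pi_i$ with $i\in C_n$ is fair.
\emph{\textbf{Proof.} See Appendix~\ref{app:fair}.}
\end{theorem}

From now on all levels equal $\delta_n$, so \WA{} is $(\delta_n)$-Seldonian. The remaining results use two conditions on the true law $P$. Neither is needed for fairness.

\begin{assumption}\label{a:mean}
$\E_PI<\infty$.
\end{assumption}
\begin{assumption}\label{a:dense}
The list $(\pi_i)$ is dense in $\Pi$ in $L^1(P_X)$.
\end{assumption}

One list serves every $P$ if $\Pi$ is countable, if $\Pi=\Pall$, or if $\Pi=\{\pi_\theta\}$ with Euclidean parameters and $\pi_\theta(x,a)$ continuous in $\theta$.

Let $\Pw$ be the weak closure of $\Pi$ in $L^2(P_X;\mathbb R^{\cA})$. It is weakly compact and consists of classifiers. We call $\Pi$ \emph{regular} if $\Pw$ equals the norm closure of $\Pi$. This holds if the norm closure is compact, as for finite classes and continuously parameterized classes with a compact parameter set. It also holds if the norm closure is convex, as for $\Pall$ and its dense subsets.

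\begin{theorem}[Optimal rate of consistency]\label{thm:rate}
Suppose that \eqref{eq:sched} and Assumption~\ref{a:mean} hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:dense}, $\underline\Gamma(\WA)\ge\Gamma_\Pi(P,r)$. This exponent is positive if and only if $r<K_\Pi(P)$, and $K_\Pi(P)>0$ if and only if some model is strictly fair under $P$.
\item[(b)] Every $(\delta_n)$-Seldonian algorithm $a$, even one that depends on $P$, satisfies
\[
\overline\Gamma(a)\le\Gamma_\Pi(P,0)=\inf\{\KL(Q\|P):Q\in\cP,\ \text{no model is strictly fair under }Q\}.
\]
\item[(c)] If $r>0$, every such algorithm satisfies $\overline\Gamma(a)\le\Gamma_{\Pw}(P,r-)$. If $\Pi$ is regular, then $\Gamma_{\Pw}(P,\cdot)=\Gamma_\Pi(P,\cdot)$.
\end{enumerate}
\emph{\textbf{Proof.} See Appendix~\ref{app:rate}.}
\end{theorem}

So at a fixed confidence level \WA{} has exponent exactly $\Gamma_\Pi(P,0)$, and nothing does better. For regular classes the same holds with $\Gamma_\Pi(P,r)$ at every continuity point $r$.

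Theorem~3 of \citet{weber} concerns the event that the output is \NSF{} \emph{or} unfair. At a fixed $\delta$, let line~3 of \WA{} return instead the index in $C_n$ with the largest $\min_jM_n(i,j)$. For any $r>0$ and large $n$, this index is certified at level $e^{-nr}$ whenever any index is. By Theorems~\ref{thm:fair} and~\ref{thm:rate}, that event then has exponent at least $\sup_{r>0}\min\{r,\Gamma_\Pi(P,r)\}$, which is positive whenever a strictly fair model exists.

The original line~3 optimizes the loss. Let $\ell^*(r)=\inf\{\ell(\pi):\pi\in\Pi,\ K(P,\pi)>r\}$. By Lemma~\ref{lem:zero} below, $\ell^*(0)$ is the infimum of the loss over strictly fair models.

\begin{theorem}[Consistency and accuracy]\label{thm:cons}
Suppose that \eqref{eq:sched} and Assumptions~\ref{a:mean} and~\ref{a:dense} hold. If $r<K_\Pi(P)$, then almost surely \WA{} returns a fair model for all large $n$, and the limit superior of its loss is at most $\ell^*(r)$.

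Conversely, a $(\delta_n)$-Seldonian algorithm returns a model that is not strictly fair under $P$ with probability at most $\delta_n$. If $r>0$, $\Pi$ is regular and $\bar\ell<\ell^*(r-)$, it returns a model of loss at most $\bar\ell$ with probability tending to zero.
\emph{\textbf{Proof.} See Appendix~\ref{app:cons}.}
\end{theorem}

The weak closure in Theorem~\ref{thm:rate}(c) contains classifiers that the algorithm is not allowed to return. Even so, the bound is attained.

\begin{theorem}[Beyond regular classes]\label{thm:weak}
Suppose that \eqref{eq:sched} and Assumption~\ref{a:mean} hold.
\begin{enumerate}
\item[(a)] Let $k=1$ and let $\Pi$ be any class. There is a $(\delta_n)$-Seldonian algorithm $a$, depending on $P_X$, with $\underline\Gamma(a)\ge\Gamma_{\Pw}(P,r)$.
\item[(b)] Let $\Pi$ be the class of all deterministic classifiers. Let $k=1$, or let the groups be disjoint and determined by $X$. Then \WD{} is $(\delta_n)$-Seldonian, and $\underline\Gamma(\WD)\ge\Gamma_{\Pall}(P,r)$ whenever $P_X$ has no atoms.
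\end{enumerate}
\emph{\textbf{Proof.} See Appendix~\ref{app:weak}.}
\end{theorem}

Both bounds match Theorem~\ref{thm:rate} at $r=0$ and at continuity points. In (b), a single algorithm that must return a deterministic classifier does as well as the best algorithm allowed to return any stochastic one.

\section{Analytical evaluation}\label{sec:eval}

We answer three questions by exact examples, each with $k=1$, $c_1\equiv1$ and $\cI=\{0,1\}$. A \emph{hold-out algorithm} chooses a candidate from one part of the data and returns it only if it passes a test on the rest. For each fixed candidate, the test has level $\delta_n$ in every world where the candidate is unfair. \ELF{} has this form.

\paragraph{RQ1: Do the assumptions of \ELF{} suffice for consistency?}
Let $\cA=\{0,1\}$, $\beta\equiv1/2$, $I=A$ and $\tau=1/2$, with $Y$ and $T$ constant. For $\sigma\in\{0,1\}^{\mathbb N}$, obtain $X$ by erasing each coordinate of $\sigma$ independently with probability $1/2$. For $\theta\in\{0,1\}^{\mathbb N}$, let $\pi_\theta$ predict $1$ exactly when $\theta$ agrees with every unerased coordinate of $X$. Then $g(\pi_\theta)=1/2-2^{-\mathrm{Ham}(\theta,\sigma)}$, where $\mathrm{Ham}$ is Hamming distance.

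Assumptions 1--8 of \citet{weber} hold. The weights and the loss are bounded, and $\theta=\sigma$ has margin $1/2$, which exceeds their small constant $\xi$. For their Assumption~6, give the parameters the compact product metric. Their population cost takes countably many values and their sample cost finitely many, so the level sets are the required Lipschitz pieces.

Now draw $\sigma$ uniformly. Almost surely, infinitely many coordinates are erased in all $n$ data points, and given the data these coordinates of $\sigma$ are independent fair bits. Any returned $\theta$ thus has $\mathrm{Ham}(\theta,\sigma)=\infty$ almost surely. By Fubini's theorem, for almost every $\sigma$ the algorithm returns a fair model with probability zero at every $n$. The gap in their proof is in Property~8, which passes from pointwise to uniform convergence on a countable cover.

\underline{RQ1}: \emph{Under those assumptions as formally stated, no algorithm need be consistent. Some further condition, such as Assumption~\ref{a:dense}, is necessary.}

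\paragraph{RQ2: How much is gained at a fixed confidence level?}
Let $W$ be constant and $\Pi=\{\one_1\}$. Let $\beta$ predict $1$ with probability $\beta_1<1$. Prediction $1$ has a Bernoulli$(\mu)$ impact with $\tau<\mu<1$, and prediction $0$ has impact $0$. The chain rule gives $\Gamma_\Pi(P,0)=\beta_1\kl(\tau\|\mu)$, where $\kl$ is binary relative entropy. For $\delta\le1/2$, \ELF{} returns \NSF{} whenever the fraction of test points with $A=I=1$ is at most $\beta_1\tau$. With its 40\% test split, its exponent is at most $0.4\,\kl(\beta_1\tau\|\beta_1\mu)$. For $(\beta_1,\mu,\tau)=(0.1,0.9,0.8)$ the two exponents are about $4.4\times10^{-3}$ and $2.5\times10^{-4}$. Their ratio is unbounded as $\mu\to1$.

A better test does not remove the gap. Let $Y$ be a fair bit, $X$ constant, $\beta\equiv1/2$, $I=\one\{A=Y\}$, $\tau=1/4$ and $\Pi=\{\one_0,\one_1\}$. Under any $Q\in\cP$ with $Q\ll P$, the two models have mean impacts summing to one. One of them is strictly fair, so $\Gamma_\Pi(P,0)=\infty$. A hold-out algorithm with candidate $\one_a$ must reject it with probability at least $1-\delta$ under $Q=P(\cdot\mid Y\ne a)$. Since $P\ge Q/2$, it returns \NSF{} under $P$ with probability at least $(1-\delta)2^{-n}$.

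\underline{RQ2}: \emph{\WA{} can have an infinite exponent where every hold-out algorithm has exponent at most $\log2$.}

\paragraph{RQ3: Is returning a fair model as hard as certifying one?}
Let $X$ be uniform on $[0,1]$, $\beta$ uniform on $m\ge2$ labels, $I\equiv1$ and $\tau\in(0,1)$. Let $\Pi$ be the deterministic classifiers, and fix $r$ with $\frac1m\log\frac1\tau<r<\log\frac1\tau$. Bets with $q=\beta$ give $e_{1,b}(\beta,Z)=1-s+s/\tau$, so $K_{\Pall}(P)\ge\log\frac1\tau$ by Lemma~\ref{lem:dual}. By Theorems~\ref{thm:rate}(a) and~\ref{thm:weak}(b), \WD{} returns \NSF{} with exponentially small probability.

Choose $\tau'<\tau$ and $\gamma$ with $\frac1m\log\frac1{\tau'}<\gamma<r$. Any deterministic $h$ is unfair in the world $Q_h$ where the impact of prediction $h(X)$ is changed to Bernoulli$(\tau')$. Since $\KL(P\|Q_h)=\frac1m\log\frac1{\tau'}$, we have $\Gamma_\Pi(P,r)=0$. Under $P$, the log-likelihood ratio of $P$ to $Q_h$ on the test data is stochastically at most $B\log\frac1{\tau'}$, where $B\sim\mathrm{Bin}(n,1/m)$. Whatever its candidate, a hold-out algorithm therefore returns it with probability at most $e^{n\gamma}\delta_n+\Pr(B\log\frac1{\tau'}>n\gamma)\to0$.

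\underline{RQ3}: \emph{No. As $\delta\to0$, every hold-out algorithm here needs $m-o(1)$ times as much data as \WD. The weak closure in Theorem~\ref{thm:rate}(c) cannot be replaced by $\Pi$.}

\section{Related work}

\ELF{} belongs to the Seldonian framework of \citet{thomas}, and its consistency argument comes from \citet{metevier}. Later work on safe selection includes \citet{cho}, who avoid data splitting, \citet{bastani}, who compare finding an improving policy with detecting one, and \citet{bourigault}, who give minimax sample sizes for quantile constraints. To our knowledge, the optimal exponent of \NSF{} has not been determined before.

The work of \citet{wang} is closest to ours. It introduces the analogue of $K(P,\pi)$ for one fixed policy, shows that optimal certificates also bet on the logged actions, and treats missing support pessimistically. It covers multi-step logs, which we do not. Lemma~\ref{lem:dual} extends its duality, in the one-step case, to general spaces and to laws outside $\cP$. The first-order argument in that lemma follows \citet{larsson}. In our results, $K_\Pi(P)$ marks only the point where the curve $\Gamma_\Pi(P,\cdot)$ reaches zero. The rest of the curve, the selection among models and the role of the weak closure are not addressed there. Theorem~\ref{thm:fair} combines off-policy betting \citep{waudby} with the intersection--union principle \citep{berger}, and we claim no novelty for its technique.

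For a single model, $\Gamma$ is an exponent of the kind introduced by \citet{hoeffding} for tests on finite alphabets. Extensions to general spaces have used smoothing or restricted families of laws \citep{zeitouni,kitamura}. See \citet{canay} for fixed levels and \citet{forre} for the type-II exponents of betting tests. \citet{vanparys} and \citet{li} prove large-deviation optimality of decisions that are robust over relative-entropy balls. RQ3 shows that in our problem, requiring the returned model to be fair throughout such a ball around $P$ can be too demanding.

The sampling step in Theorem~\ref{thm:weak} is a PAC-Bayesian argument for a single posterior draw \citep{blanchard,catoni}. Setting aside two points to choose the prior is sample compression \citep{littlestone}. \citet{cotter} make stochastic classifiers deterministic by hashing, without tilting the labels toward the data.

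\appendix

\section{Proof of Theorem~\ref{thm:fair}: Fairness guarantee}\label{app:fair}

For each $i$ such that $\pi_i$ violates a constraint in $J$, fix one such constraint $j=j(i)$. By \eqref{eq:eval}, each $e_{j,b}(\pi_i,Z)$ has mean less than one. Hence
\[
\bar M_n=\sum_{b\ge1}p_b\prod_{d\le n}e_{j,b}(\pi_i,Z_d)
\]
is a nonnegative supermartingale with $\bar M_0=1$. If $i\in C_n$, then $\bar M_n\ge1/(p_i\delta^{(j)})$. By Ville's inequality, this ever happens with probability at most $p_i\delta^{(j)}$. Summing over $i$ proves the first claim.

Now take $J=\{1,\dots,k\}$. By the Borel--Cantelli lemma, almost surely only finitely many unfair indices ever enter some $C_n$. For each unfair index, $\E\bar M_n\to0$ by dominated convergence, so the almost sure limit of $\bar M_n$ is zero by Fatou's lemma. That index therefore lies in only finitely many $C_n$. \qed

\section{Properties of $K$}

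Choose $w_j$ with $c_j(w_j)=1$, and let $O_j\in\cP$ be the law with $W=w_j$ and $I=0$. Let $O$ be the average of $O_1,\dots,O_k$. For every $\pi$ and $j$, we have $S_j(\pi,O_j)=-\tau_j$ and $S_j(\pi,O)<0$.

Call a law $R$ \emph{admissible} if $\KL(R\|P)<\infty$. We use the Donsker--Varadhan inequality $\E_R\log f\le\KL(R\|Q)+\log\E_Qf$. Since $\E_PI<\infty$ and $\E_P[1/\beta(X,A)]\le m$, it shows that $\log(1+I)$ and $\log(1/\beta(X,A))$ are integrable under every admissible $R$.

\begin{lemma}[Duality]\label{lem:dual}
For every law $R$, $K_j(R,\pi)\ge\sup_b\E_R\log e_{j,b}(\pi,Z)$. If $R$ is admissible, equality holds. In that case, for each $\gamma>K_j(R,\pi)$ there is a $Q\in\cP$ with $\KL(R\|Q)<\gamma$ and $S_j(\pi,Q)<0$, such that $S_j(\cdot,Q)$ is weakly continuous on the set of classifiers in $L^2(P_X;\mathbb R^\cA)$.
\end{lemma}

\begin{proof}
The inequality follows from \eqref{eq:eval} and the Donsker--Varadhan inequality. Let $R$ be admissible. We drop $j$ from $c_j$ and $\tau_j$, write $\beta$ for $\beta(X,A)$, and put $v=c(W)\pi(X,A)I/\tau$.

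\emph{Step 1: a best bet.} Let $\mathcal U$ be the set of $(s,u)\in[0,1]\times L^2(R_W;\mathbb R^\cA)$ with $u\ge0$ and $\sum_au(W,a)=1-s\,c(W)$. It is convex, closed and bounded, hence weakly compact. Define
\[
F(s,u)=\E_R\log\frac{u(W,A)+sv}{\beta}\in[-\infty,\infty).
\]
The integrand is at most $\log((1+I/\tau)/\beta)$, which is integrable. By Fatou's lemma $F$ is upper semicontinuous in norm. It is concave, so it is also weakly upper semicontinuous, and it attains its maximum $F^*$ at some $(s^*,u^*)$. Taking $s=0$ and $u(w,a)=\beta(x,a)$ shows that $F^*\ge0$. Thus $f=u^*(W,A)+s^*v$ is positive $R$-almost surely.

\emph{Step 2: countably many bets suffice.} Write $u^*=(1-s^*c)q^*$, where $q^*(w,\cdot)$ is a probability vector. Given a rational $\eta\in(0,1)$, choose a rational $s\in(0,1)$ with $s\ge(1-\eta)s^*$ and $1-s\ge(1-\eta)(1-s^*)$. For the triple $(s,\eta,q^*)$, expression \eqref{eq:bet} is at least $(1-\eta)^2f/\beta$. Approximate $q^*$ almost everywhere by elements of $\mathcal H$. The resulting factors are all at least $(1-s)\eta$, so Fatou's lemma gives $\sup_b\E_R\log e_{j,b}\ge F^*+2\log(1-\eta)$. Hence $\sup_b\E_R\log e_{j,b}\ge F^*$.

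\emph{Step 3: first-order conditions.} For $(s,u)\in\mathcal U$, put $f'=u(W,A)+sv$. Optimality gives $\E_R[\epsilon^{-1}\log(1+\epsilon(f'/f-1))]\le0$. For $0<\epsilon\le1/2$ the integrand is at least $-2$. Letting $\epsilon\to0$, Fatou's lemma yields $\E_R[f'/f]\le1$.

Let $\rho_a(W)=\E_R[\one\{A=a\}/f\mid W]$ and $\rho=\max_a\rho_a$, attained at a measurable $a^*(W)$. Apply the last inequality with $s=0$ and $u=\one\{a=a^*\}$, and then with $s=1$ and $u=(1-c)\one\{a=a^*\}$. This gives
\begin{equation}\label{eq:foc}
\E_R\rho\le1,\qquad \E_R[(1-c)\rho]+\E_R[v/f]\le1.
\end{equation}
In particular, $\E_R[1/f]\le m$.

\emph{Step 4: a least favorable world.} Let $Q_0$ be the sum of three measures:
\begin{itemize}
\item the measure with density $\beta/f$ with respect to $R$;
\item the measure $\beta(x,a)(\rho(w)-\rho_a(w))R_W(dw)$, placed at $I=0$;
\item the measure $(1-\E_R\rho)\,O_j$.
\end{itemize}
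The first two together have $(W,A)$-marginal $\beta(x,a)\rho(w)R_W(dw)$. So $Q_0$ is a probability measure in $\cP$. By \eqref{eq:foc},
\[
\E_{Q_0}[v/\beta]=\E_R[v/f]\le1-\E_R[(1-c)\rho]=Q_0(c=1),
\]
which says that $S_j(\pi,Q_0)\le0$.

Define $Q_\eta$ by drawing from $(1-\eta)Q_0+\eta O_j$ and then resetting $I$ to $0$ with probability $\eta I/(1+\eta I)$. Then $Q_\eta\in\cP$ and $S_j(\pi,Q_\eta)\le-\eta\tau<0$. As measures,
\[
Q_\eta\ge\frac{(1-\eta)\beta}{f\,(1+\eta I)}\,R,\qquad\text{with equality on }\{I>0\}.
\]
Therefore $\KL(R\|Q_\eta)\le F^*-\log(1-\eta)+\E_R\log(1+\eta I)$, which tends to $F^*$ as $\eta\to0$. So $K_j(R,\pi)\le F^*$, and Step~2 gives the claimed equality.

Finally, for any classifier $\pi'$,
\[
S_j(\pi',Q_\eta)=\E_R[\pi'(X,A)\varphi]-\tau Q_\eta(c=1),\qquad \varphi=\frac{(1-\eta)cI}{f\,(1+\eta I)}\le\frac1{\eta f}.
\]
Since $R\ll P$ and $\varphi\in L^1(R)$, the first term equals $\sum_a\E_P[\pi'(X,a)\varphi_a(X)]$ for some $\varphi_a\in L^1(P_X)$. Truncating the $\varphi_a$ approximates it uniformly over classifiers by weakly continuous functionals, so it is weakly continuous. Take $Q=Q_\eta$ with $\eta$ small.
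\end{proof}

\begin{lemma}\label{lem:lsc}
For admissible $R$, $K(R,\cdot)$ is lower semicontinuous in $L^1(P_X)$. Hence $K_\cC(R)$ is unchanged when $\cC$ is replaced by its norm closure or by a dense subset.
\end{lemma}
\begin{proof}
Each $\E_R\log e_{j,b}(\cdot,Z)$ is lower semicontinuous, by Fatou's lemma, $R\ll P$ and the lower bound in \eqref{eq:eval}. Suprema and finite minima preserve this property, so Lemma~\ref{lem:dual} gives the claim. On classifiers, the $L^1$ and $L^2$ norms induce the same topology.
\end{proof}

\begin{lemma}\label{lem:zero}
$K(R,\pi)=0$ if and only if $R\in\cP$ and $\pi$ is not strictly fair under $R$. For $R\in\cP$, a $(\delta_n)$-Seldonian algorithm returns such a $\pi$ with $R^n$-probability at most $\delta_n$.
\end{lemma}
\begin{proof}
If $K_j(R,\pi)=0$, Pinsker's inequality gives laws in $\cP$ with negative slack that converge to $R$ in total variation. The set $\cP$ is closed in total variation. The slack is lower semicontinuous, because its integrand is bounded below. So $R\in\cP$ and $S_j(\pi,R)\le0$.

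Conversely, let $R\in\cP$ and $R_\eta=(1-\eta)R+\eta O$. Every classifier that is not strictly fair under $R$ has a negative slack under $R_\eta$, and $\KL(R\|R_\eta)\le-\log(1-\eta)$. So its $K$ is zero. All these classifiers are unfair in the pessimistic world of $R_\eta$, so the algorithm returns one of them with $R_\eta^n$-probability at most $\delta_n$. Let $\eta\to0$ with $n$ fixed.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}: Optimal rate}\label{app:rate}

We use Sanov's theorem in the following form \citep[Theorem 6.2.10]{dz}. Give the laws on $\mathcal Z$ the topology generated by the integrals of bounded measurable functions. Then the sets $\{R:\KL(R\|P)\le\gamma\}$ are compact. Moreover, for each closed measurable set $F$, the empirical law $\hat P_n$ satisfies $\limsup_n\frac1n\log P^n(\hat P_n\in F)\le-\inf_{R\in F}\KL(R\|P)$.

\begin{lemma}\label{lem:sanov}
Let $(\pi_i)$ be dense in $\cC$ in $L^1(P_X)$. For $N\ge1$, let $F_N$ be the set of laws $R$ such that for every $i\le N$ there is a $j$ with
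\[
\max_{b\le N}\E_R\log\min\{e_{j,b}(\pi_i,Z),N\}\le r+1/N.
\]
Suppose that for each $N$, the events $B_n$ satisfy $B_n\subseteq\{\hat P_n\in F_N\}$ for all large $n$. Then $\liminf_n-\frac1n\log P^n(B_n)\ge\Gamma_\cC(P,r)$.
\end{lemma}
\begin{proof}
Each $F_N$ is defined by finitely many bounded measurable functions, and is closed and measurable. The sets decrease with $N$. By Sanov's theorem, the limit inferior is at least $\gamma_0=\sup_N\inf_{R\in F_N}\KL(R\|P)$.

Suppose that $\gamma_0<\gamma<\infty$. The sets $F_N\cap\{\KL(\cdot\|P)\le\gamma\}$ are nonempty, nested and compact, so they share a point $R$, which is admissible. For each $i$, one $j$ serves for infinitely many $N$. Monotone convergence then gives $\E_R\log e_{j,b}(\pi_i,Z)\le r$ for all $b$. By Lemmas~\ref{lem:dual} and~\ref{lem:lsc}, $K_\cC(R)\le r$. Thus $\Gamma_\cC(P,r)\le\gamma$. Let $\gamma\downarrow\gamma_0$.
\end{proof}

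We also use the usual change of measure. If $\KL(R\|Q)<\gamma$, then for all events $B_n$, which may involve independent randomization,
\begin{equation}\label{eq:com}
R^n(B_n)\le e^{n\gamma}Q^n(B_n)+R^n\Big(\sum_{d\le n}\log\frac{dR}{dQ}(Z_d)>n\gamma\Big)=e^{n\gamma}Q^n(B_n)+o(1).
\end{equation}

\begin{lemma}\label{lem:conv}
Let $r>0$ and let $R$ be admissible. Let $\cC$ be a weakly compact set of classifiers with $K(R,\pi)<r$ for all $\pi\in\cC$. Then every $(\delta_n)$-Seldonian algorithm has $R^n(a(D_n)\in\cC)\to0$.
\end{lemma}
\begin{proof}
For each $\pi\in\cC$, Lemma~\ref{lem:dual} gives $j$ and $Q\in\cP$ with $\KL(R\|Q)<r$ such that $\{\pi':S_j(\pi',Q)<0\}$ is a weak neighborhood of $\pi$ among classifiers. Finitely many of these neighborhoods cover $\cC$. Fix one of them, and let $B_n$ be the event that the output lies in it. The guarantee in the pessimistic world of $Q$ gives $Q^n(B_n)\le\delta_n$. Applying \eqref{eq:com} with $\KL(R\|Q)<\gamma<r$ gives $R^n(B_n)\to0$. Sum over the cover.
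\end{proof}

\paragraph{Proof of (a).} Let $n\ge N$ and suppose that \WA{} returns \NSF. For each $i\le N$ there is a $j$ with $M_n(i,j)<1/\delta_n$. For that $j$ and all $b\le N$,
\[
\sum_{d\le n}\log e_{j,b}(\pi_i,Z_d)\le\log\frac1{\delta_np_N^2}.
\]
The right side is at most $n(r+1/N)$ for large $n$, so $\hat P_n\in F_N$. Lemma~\ref{lem:sanov} gives the bound.

If $K_\Pi(P)\le r$, the choice $R=P$ shows that $\Gamma_\Pi(P,r)=0$. Otherwise, Lemma~\ref{lem:dual} gives $\pi\in\Pi$, bets $b_j$ and a number $N$ with $\E_P\log\min\{e_{j,b_j}(\pi,Z),N\}>r$ for all $j$. These inequalities persist in a total variation ball around $P$. On that ball $K_\Pi>r$, by the first part of Lemma~\ref{lem:dual}. Pinsker's inequality then gives $\Gamma_\Pi(P,r)>0$. The last assertion follows from Lemma~\ref{lem:zero}.

\paragraph{Proof of (b).} The formula for $\Gamma_\Pi(P,0)$ follows from Lemma~\ref{lem:zero}. Let $R\in\cP$ have no strictly fair model, and let $\KL(R\|P)<\gamma$. The same lemma gives $R^n(\NSF)\ge1-\sup_n\delta_n>0$. By \eqref{eq:com} with $Q=P$, we get $\overline\Gamma(a)\le\gamma$. Take the infimum over $R$ and $\gamma$.

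\paragraph{Proof of (c).} Let $r'<r$, and let $R$ be admissible with $K_{\Pw}(R)\le r'$. Lemma~\ref{lem:conv} with $\cC=\Pw$ gives $R^n(\NSF)\to1$. By \eqref{eq:com}, $\overline\Gamma(a)\le\KL(R\|P)$. Take the infimum over $R$ and $r'$. If $\Pi$ is regular, Lemma~\ref{lem:lsc} shows that $K_{\Pw}$ and $K_\Pi$ agree on admissible laws, which are the only ones that affect $\Gamma$. \qed

\section{Proof of Theorem~\ref{thm:cons}: Consistency and accuracy}\label{app:cons}

Let $\epsilon>0$. By Lemma~\ref{lem:lsc}, Assumption~\ref{a:dense} and the continuity of $\ell$, some listed $\pi_i$ has $K(P,\pi_i)>r$ and $\ell(\pi_i)<\ell^*(r)+\epsilon$. By Lemma~\ref{lem:dual}, each $j$ has a bet $b$ with $\E_P\log e_{j,b}(\pi_i,Z)>r$. The strong law of large numbers then gives $i\in C_n$ for all large $n$, almost surely.

By Hoeffding's inequality and the Borel--Cantelli lemma, the largest error among the sample losses of $\pi_1,\dots,\pi_n$ tends to zero almost surely. The limit superior of the returned loss is thus at most $\ell^*(r)+\epsilon$. Eventual fairness follows from Theorem~\ref{thm:fair} at level $\sup_n\delta_n$, since $C_n$ grows with the level.

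The first converse is Lemma~\ref{lem:zero}. For the second, choose $r'<r$ with $\bar\ell<\ell^*(r')$. The set $\cC=\{\pi\in\Pw:\ell(\pi)\le\bar\ell\}$ is weakly compact. Suppose that some $\pi\in\cC$ had $K(P,\pi)>r'$. By regularity and Lemma~\ref{lem:lsc}, a nearby model would have $K>r'$ and loss below $\ell^*(r')$, a contradiction. So Lemma~\ref{lem:conv} applies with $R=P$. \qed

\section{Proof of Theorem~\ref{thm:weak}: Beyond regular classes}\label{app:weak}

\paragraph{Proof of (a).} We drop the index $j$. The space $L^2(P_X;\mathbb R^\cA)$ is separable, so we may choose classifiers $\bar\pi_1,\bar\pi_2,\dots$ that are norm dense in $\Pw$.

\emph{Priors.} For a classifier $\pi$ and $\mathbf a\in\cA^n$, let $\pi^{\otimes n}(\mathbf x,\mathbf a)=\prod_d\pi(x_d,a_d)$. The map $\pi\mapsto\pi^{\otimes n}$ into $L^2(P_X^n;\mathbb R^{\cA^n})$ is weakly continuous on classifiers. Indeed, it is bounded, its inner product with a product function is a product of weakly continuous functionals, and product functions span a dense subspace.

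So $\bar\pi_i^{\otimes n}$ lies in the weak closure of $\{h^{\otimes n}:h\in\Pi\}$. By Mazur's theorem it is a norm limit of convex combinations of these functions. Norm convergence implies convergence in probability. Hence there is a finitely supported law $\mu_{i,n}$ on $\Pi$ such that, with $P_X^n$-probability at least $1-e^{-n^2}$,
\[
\int h^{\otimes n}(\mathbf X,\mathbf a)\,\mu_{i,n}(dh)\ge\tfrac12\,\bar\pi_i^{\otimes n}(\mathbf X,\mathbf a)\qquad\text{for all }\mathbf a\in\cA^n.
\]
Multiply by $\prod_de_b(\one_{a_d},Z_d)$ and sum over $\mathbf a$. By \eqref{eq:affine}, on this event and for all $b$,
\begin{equation}\label{eq:mix}
V_{i,b}:=\int\prod_de_b(h,Z_d)\,\mu_{i,n}(dh)\ \ge\ \tfrac12\prod_de_b(\bar\pi_i,Z_d).
\end{equation}

\emph{Algorithm.} Take the first pair $i,b\le n$ with $p_ip_bV_{i,b}\ge1/\delta_n$, and return \NSF{} if there is none. Otherwise return a model $h$ drawn with density $\prod_de_b(h,Z_d)/V_{i,b}$ with respect to $\mu_{i,n}$.

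\emph{Fairness.} The priors do not depend on the data. In any world, the probability of an unfair output is therefore at most
\[
\sum_{i,b\le n}\delta_np_ip_b\int\one\{h\text{ is unfair}\}\ \E\prod_de_b(h,Z_d)\ \mu_{i,n}(dh)\le\delta_n,
\]
where the last step uses \eqref{eq:eval}.

\emph{Rate.} By \eqref{eq:mix}, $P^n(\NSF)\le ne^{-n^2}+P^n(B_n)$, where $B_n$ is the event that $p_ip_b\prod_de_b(\bar\pi_i,Z_d)<2/\delta_n$ for all $i,b\le n$. For each $N$ and all large $n$, this event implies $\hat P_n\in F_N$, with $F_N$ built from $(\bar\pi_i)$. Apply Lemma~\ref{lem:sanov} with $\cC=\Pw$.

\paragraph{Proof of (b).} \emph{Fairness.} Fix a world and a constraint $j$. For $i\le L$, let $\mu_{i,L}$ be the law of the deterministic classifier $h$ whose labels on the cells of $\cG_L$ are drawn independently from $\bar\pi_i$. Whether $h$ violates $j$ depends only on the labels of the cells assigned to $j$. The same is true of each factor $e_{j,b}(h,Z_d)$.

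Suppose that the algorithm reaches line~4. By the choice of $L$, the data points lie in distinct cells. Given the data, the labels of the cells assigned to $j$ therefore have density
\[
\prod_{d\in G}\frac{e_{j,b_j}(h,Z_d)}{e_{j,b_j}(\bar\pi_i,Z_d)}
\]
with respect to their law under $\mu_{i,L}$. Points in other cells have $c_j=0$ and contribute a ratio of one. By line~3, the product of the denominators is at least $kn^2/(\delta_np_ip_{b_j})$. We bound the selected term by the sum over all possible selections. The conditional probability of violating $j$, given the data, is then at most
\[
\frac{\delta_n}{kn^2}\sum_{d_1<d_2}\ \sum_{i,b\le n}p_ip_b\int\one\{h\text{ violates }j\}\prod_{d\notin\{d_1,d_2\}}e_{j,b}(h,Z_d)\ \mu_{i,L_n(X_{d_1},X_{d_2})}(dh).
\]
In each term, condition on $Z_{d_1}$ and $Z_{d_2}$. This fixes the prior and leaves the other points i.i.d., so by \eqref{eq:eval} the integral has expectation at most one. Constraint $j$ is thus violated with probability at most $\delta_n/k$. Sum over $j$.

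\emph{Rate.} If $P_X$ has no atoms, the feature vectors are almost surely distinct. Let $n\ge\max\{N,3\}$ and suppose that line~3 returns \NSF. For every $i\le N$ there is then a $j$ for which all bets $b\le N$ miss the threshold. Restoring the two omitted points gives, for these $b$,
\[
\sum_{d\le n}\log\min\{e_{j,b}(\bar\pi_i,Z_d),N\}\le\log\frac{kn^2}{\delta_np_N^2}+2\log N.
\]
The right side is at most $n(r+1/N)$ for large $n$, so $\hat P_n\in F_N$. Lemma~\ref{lem:sanov} with $\cC=\Pall$ completes the proof. \qed

\end{document}
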